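# A Short Proof that PCA Learns Convex Concepts from Gaussians

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of Vempala's theorem that PCA of the positive examples finds a subspace preserving a convex concept under an unknown Gaussian distribution. If the normals of the concept span $k$ dimensions of $\mathbb{R}^n$, then $O(nk^6/\epsilon^6)$ examples suffice for error $\epsilon$. This implies both bounds of the original theorem and removes its exponential dependence on $k$ for general convex sets. The main step applies the Cauchy–Schwarz inequality to the slack in the Poincaré inequality. No localization, one-dimensional variance estimate or eigenvalue gap is needed.**

***Index Terms*—Convex concepts; PCA; Gaussians; dimension reduction; Poincaré inequality.**

## I. Introduction

Suppose we see points from an unknown Gaussian distribution $F$ on $\mathbb{R}^n$, each labeled by whether it lies in an unknown convex set $K$. Assume that the normals to the supporting hyperplanes of $K$ span a subspace $N$ of dimension at most $k$, so that
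$$K=K+N^\perp .$$
We call a convex set with this invariance a *$k$-concept*. An intersection of $k$ halfspaces is an example. Affine sections and invertible affine images of $k$-concepts are again $k$-concepts.

Vempala [Vem10a] proposed reducing this problem to dimension $k$ by normalizing the sample and keeping the $k$ directions in which the positive examples vary least. His analysis uses localization to estimate the loss of variance in a single direction. It then aims to show that the computed subspace is close to the significant part of $N$.

We never compare the output with $N$. Instead we look at the discarded directions. The positive distribution has nearly full variance along all of them, and we show directly that such directions have little effect on the label. One argument covers all convex sets.

### A. Results

Throughout, $1\le k<n$ and $0<\epsilon,\delta\le 1/2$. Our theorems are numbered as in [Vem10a]. In the first two we suppress factors of $\ln(1/\delta)$ and take $k\ge2$ (a $1$-concept is also a $2$-concept).

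**Theorem 1.1:** Under any Gaussian, a $k$-concept can be learned to error $\epsilon$ from $O(nk^6/\epsilon^6)+t$ examples in time $O(n^3k^6/\epsilon^6)+nt$, where $t=k^{O(\sqrt k/\epsilon^4)}$.

**Theorem 1.2:** For an intersection of $k$ halfspaces, the same holds with
$$t=\min\{k^{O(\log k/\epsilon^4)},\ (k/\epsilon)^{O(k)}\}.$$

(The first term of the running time in Theorem 1.1 of [Vem10a] is printed with $n$ in place of the $n^3$ that its reduction gives.)

Both follow from the main theorem. In it, $\pi_V$ denotes orthogonal projection onto $V$ in the algorithm's normalized coordinates.

**Theorem 1.3:** There is an absolute constant $C$ with the following property. Given
$$m\ \ge\ C\,(k/\epsilon)^6\,\big(n+\ln(1/\delta)\big)$$
examples from a Gaussian $F$ labeled by a $k$-concept $K$, the algorithm of Section III outputs an affine subspace $V$ of dimension at most $k$ in time $O(mn^2)$. With probability at least $1-\delta$, the hypothesis
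$$\ell(x)=1\iff \pi_V(x)\in K\cap V$$
has error at most $\epsilon$ under $F$.

The sample bounds stated in [Vem10a] are
$$\frac{C}{\epsilon^6}\,ne^{2k}\Big(k+\ln\frac1\epsilon\Big)\ln^2 n\,\ln\frac1\delta
\qquad\text{and}\qquad
\frac{Ck^6}{\epsilon^6}\,n\ln^2 n\,\ln\frac1\delta\,\ln\frac k\epsilon ,$$
for general $k$-concepts and for intersections of $k$ halfspaces respectively. Theorem 1.3 implies both.

## II. Related work

Blum and Kannan [BK97] and Vempala [Vem10b] gave polynomial-time algorithms for intersections of a fixed number of halfspaces under structured distributions. For Gaussians, Klivans, O'Donnell and Servedio [KOS08] obtained complexity $n^{O(\log k/\epsilon^4)}$. The PCA algorithm was designed to take $k$ out of the exponent of $n$.

In 2024, Klivans, Stavropoulos and Vasilyan [KSV24] pointed out a gap in its analysis: variance reduction is also needed along directions that are merely correlated with a normal. They repaired the argument for intersections of halfspaces, at the price of either a factor $2^{\mathrm{poly}(k/\epsilon)}$ or a non-degeneracy assumption. Other algorithms based on low-degree moments learn such intersections, even with noise, in time $\mathrm{poly}(n)\,\epsilon^{-\mathrm{poly}(k)}$ [DKS18] or $\mathrm{poly}(n)\,2^{\mathrm{poly}(k/\epsilon)}$ [DIKZ25]. We know of no earlier complete proof of Vempala's theorem with its stated bounds.

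The work closest to ours in method is that of Courtade and Fathi [CF20], which sharpens a theorem of De Philippis and Figalli [DF17]. They show that a measure with Poincaré constant at most one and nearly unit variance along a subspace is close, in Wasserstein distance, to a product with a translated Gaussian. Inequality (1) below is their approximate integration by parts formula (their Lemma 2.3) for linear functions. Where they solve a Poisson equation, we differentiate along the Gaussian rotation of Maurey and Pisier [Pis86]. The learning problem also requires us to control the translation, to bound classification error, and to pass to a section of $K$.

A related Wasserstein estimate for symmetric convex sets, due to Eldan and Mikulincer, appears in [DNS22, Appendix B]. Smoothing the indicator of a convex set with the help of Ball's bound is a standard device in normal approximation [Ben03].

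## III. Algorithm

Steps 1–3 are Vempala's algorithm. Step 0 specifies what to do when positive examples are scarce.

> **Spectral-Subspace**
>
> Input: $m$ labeled points in $\mathbb{R}^n$, and $k$, $\epsilon$.
>
> 0) If fewer than $3\epsilon m/4$ points are positive, output $V=\{x\}$ for any negative example $x$, and stop.
>
> 1) Compute the mean $\hat\mu$ and covariance $\hat\Sigma$ of all the points. Apply $T(x)=\hat\Sigma^{-1/2}(x-\hat\mu)$ to each.
>
> 2) Center the transformed positive points and form their covariance matrix.
>
> 3) Find orthonormal eigenvectors $v_1,\dots,v_k$ for its $k$ smallest eigenvalues. Output $V=T^{-1}(\mathrm{span}\{v_1,\dots,v_k\})$.

Thus $\pi_V=T^{-1}PT$, where $P$ is the orthogonal projection onto the span of the $v_i$. The running time is $O(mn^2)$. A degenerate Gaussian is handled inside its support, which is almost surely the affine hull of the sample, so we assume that $F$ is nondegenerate.

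Step 0 gives the all-negative hypothesis. Our proof shows that Steps 1–3 alone succeed whenever $F(K)\ge\epsilon/2$.

The original statement also needs some such convention. To see this, let $F$ be standard and $K=\{x:|\pi_N x|\le n^{-2/5}\}$ for a random three-dimensional $N$. With probability $1-o(1)$, a sample of size $O(n\ln^2n)$ has no positive point. For any $v_i$ chosen without knowledge of $N$, the component of $\pi_V(x)$ in $N$ is typically $O(n^{-1/2})$. The hypothesis would then accept almost every point.

## IV. Analysis

The proof has two geometric steps. Write $\mathbb{R}^n=U\oplus W$ orthogonally, where $W$ will be the space of discarded directions. A *cylinder* is a set $A+W$ with measurable base $A\subseteq U$. Lemma 4.7 says that if the positive distribution has nearly full variance along $W$, then $K$ is close to a cylinder. Lemma 4.8 says that the base can then be taken to be $K\cap U$. Theorem 1.3 follows by accounting for sampling error.

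### A. Preliminaries

We write $\gamma$ for the standard Gaussian measure on any Euclidean space, $x_U$ for the orthogonal projection of $x$ to $U$, and $\|\cdot\|$ for the operator norm. Everything in this subsection is standard.

**Lemma 4.1** [Pré73]: Marginals of logconcave functions are logconcave. In particular, for convex sets $A,B$ and $0<\lambda<1$,
$$\gamma((1-\lambda)A+\lambda B)\ge\gamma(A)^{1-\lambda}\gamma(B)^\lambda .$$

Part (a) of the next lemma is the Poincaré inequality of Brascamp and Lieb [BL76]. We include its known derivation from Lemma 4.1 (cf. [CK12]), which needs no smoothness of $K$.

**Lemma 4.2:** Let $X$ have law $\gamma$ conditioned on a convex set $K$ of positive measure, and let $\mu=\mathbb{E}X$. Then

(a) $\mathrm{Var}\,f(X)\le\mathbb{E}|\nabla f(X)|^2$ for every Lipschitz $f$;

(b) $\mathbb{E}\,e^{u\cdot(X-\mu)}\le e^{|u|^2/2}$ for every $u$.

*Proof:* (a) By approximation, take $f$ smooth with compact support. For $c>0$ let
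$$\Phi(t,x)=\tfrac12|x|^2-tf(x)+\tfrac12t^2(|\nabla f(x)|^2+c).$$
At $t=0$ its Hessian is the uniformly positive form $(s,y)\mapsto|y-s\nabla f|^2+cs^2$, so $\Phi$ is jointly convex for small $|t|$. Hence $\ln\int_Ke^{-\Phi(t,x)}dx$ is concave near $t=0$. Its second derivative there is $\mathrm{Var}f(X)-\mathbb{E}|\nabla f(X)|^2-c$. Let $c\to0$.

(b) We have $\ln\mathbb{E}\,e^{u\cdot X}-|u|^2/2=\ln(\gamma(K-u)/\gamma(K))$. This is concave in $u$, so it lies below its tangent $u\cdot\mu$ at the origin. ∎

**Lemma 4.3** [Bal93], [Ben03]: If $K\subseteq\mathbb{R}^k$ is convex, and hence also if $K$ is a $k$-concept, then for all $s>0$,
$$\gamma\{x\in K:\mathrm{dist}(x,K^c)\le s\}\le4k^{1/4}s .$$

**Lemma 4.4:** Let $G\sim\gamma$, and let $a$ be an affine map with $\rho:=(\mathbb{E}|a(G)|^2)^{1/2}\le1/2$. Then the laws of $G+a(G)$ and $G$ are within total variation distance $\rho$.

*Proof:* If $a(x)=Jx+b$, then $\rho^2=\|J\|_F^2+|b|^2$. The relative entropy of the first law with respect to the second is
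$$\rho^2/2+\mathrm{tr}J-\ln\det(I+J)\le\rho^2/2+\sum_{j\ge2}\rho^j/j\le2\rho^2.$$
Apply Pinsker's inequality. ∎

**Lemma 4.5** ([HKZ12] for the mean, [Wai19, Theorem 6.5] for the covariance): Let a random vector in $\mathbb{R}^n$ satisfy the bound in Lemma 4.2(b), and let $0<\eta<1$. Take at least $C_0\eta^{-2}(n+\ln(1/\delta))$ independent copies, where $C_0$ is an absolute constant. With probability at least $1-\delta$, the sample mean and covariance are within $\eta$ of the true ones, in Euclidean and operator norm respectively.

The last result is needed only for Theorems 1.1 and 1.2.

**Theorem 4.6** [KOS08]: Under any Gaussian on $\mathbb{R}^k$, convex sets can be learned agnostically to excess error $\epsilon$ with time and sample complexity $k^{O(\sqrt k/\epsilon^4)}$. For intersections of $k$ halfspaces the bound is $k^{O(\log k/\epsilon^4)}$.

### B. A stability property of Gaussians

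Let $K$ be a $k$-concept with $p=\gamma(K)>0$. Let $X$ and $\mu$ be as in Lemma 4.2, and set
$$D=I-\mathrm{Cov}(X),\qquad |z|_D=(z^TDz)^{1/2}.$$
Lemma 4.2(a) for linear functions gives $0\preceq D\preceq I$. The component of $X$ in $N^\perp$ is standard Gaussian and independent of $X_N$, so $D$ has rank at most $k$.

Let $Z$ be a standard Gaussian vector in $W$, independent of $X$. The total variance lost along $W$ is $\Delta=\mathbb{E}|Z|_D^2$, the trace of the form $D$ restricted to $W$. For $v\in U$, define the fiber of $K$ over $v$ and its measure by
$$K_v=\{w\in W:v+w\in K\},\qquad q(v)=\gamma(K_v).$$
A cylinder closest to $K$ has base $\{q>1/2\}$. It differs from $K$ on a set of measure $\int\min\{q,1-q\}\,d\gamma$.

**Lemma 4.7:** If $0<\tau\le p/2$ and $p\Delta\le\tau^3/(400\sqrt k)$, then $\gamma(K\triangle(A+W))\le4\tau$ for some cylinder $A+W$.

*Proof:* We show that $X$ usually stays in $K$ when $X_W$ is replaced by $Z$. For a Lipschitz function $f$ and a vector $z$, let
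$$S_z(f)=\mathbb{E}\big[z\cdot\nabla f(X)-(z\cdot X)f(X)\big].$$
By Lemma 4.2(a), the bilinear form $\mathbb{E}[\nabla f(X)\cdot\nabla g(X)]-\mathrm{Cov}(f(X),g(X))$ is positive semidefinite. Its Cauchy–Schwarz inequality, with $g(x)=z\cdot x$, gives
$$\big|S_z(f)+(z\cdot\mu)\,\mathbb{E}f(X)\big|\le|z|_D\,\big(\mathbb{E}|\nabla f(X)|^2\big)^{1/2}.\tag{1}$$

Put $s=\tau/(4k^{1/4})$ and $\psi(x)=\min\{1,\mathrm{dist}(x,K^c)/s\}$. By Lemma 4.3,
$$\mathbb{E}\psi(X)\ge1-\frac\tau p\ge\frac12,\qquad
\frac1p\int|\nabla\psi|^2d\gamma\le\frac{\tau}{ps^2}=\frac{16\sqrt k}{p\tau}=:L^2 .$$
Since $\psi$ vanishes off $K$, Gaussian integration by parts gives
$$pS_z(\psi)=\int_{\mathbb{R}^n}\big(z\cdot\nabla\psi-(z\cdot x)\psi\big)\,d\gamma=0.$$
So (1) with $f=\psi$ yields $|z\cdot\mu|\le2L|z|_D$. Substituting this back into (1),
$$|S_z(f)|\le|z|_D\Big(2L+\big(\mathbb{E}|\nabla f(X)|^2\big)^{1/2}\Big)\qquad\text{whenever }0\le f\le1.\tag{2}$$

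Now rotate $X_W$ into $Z$. For $0\le\theta\le\pi/2$ let
$$X_\theta=X_U+\cos\theta\,X_W+\sin\theta\,Z .$$
Without the conditioning on $K$, this vector would be standard Gaussian. Its law is therefore at most $\gamma/p$. In particular, $\psi$ is almost surely differentiable at $X_\theta$, and $\mathbb{E}|\nabla\psi(X_\theta)|^2\le L^2$.

Fix $\theta$, and for $z\in W$ put $f_z(x)=\psi(x_U+\cos\theta\,x_W+\sin\theta\,z)$. Then
$$\begin{aligned}
\frac{d}{d\theta}\mathbb{E}\psi(X_\theta)
&=\mathbb{E}\big[\cos\theta\,Z\cdot\nabla\psi(X_\theta)-\sin\theta\,X_W\cdot\nabla\psi(X_\theta)\big]\\
&=\mathbb{E}\big[Z\cdot\nabla f_Z(X)-(Z\cdot X)f_Z(X)\big]
=\mathbb{E}_Z\,S_Z(f_Z).
\end{aligned}$$
The second line uses the chain rule for the first term and Gaussian integration by parts in $Z$ for the second. We have $|\nabla f_Z(X)|\le|\nabla\psi(X_\theta)|$. So by (2) and Cauchy–Schwarz over $Z$, the derivative has absolute value at most $3L\sqrt\Delta$. Integrating over $\theta$, and using $3\pi/2<5$,
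$$p\Pr(X_U+Z\notin K)\le p\big(1-\mathbb{E}\psi(X_{\pi/2})\big)\le\tau+5pL\sqrt\Delta\le2\tau .$$
The left side equals $\int q(1-q)\,d\gamma$, and $\min\{q,1-q\}\le2q(1-q)$. ∎

**Lemma 4.8:** Let $K$ be a $k$-concept and $H=K\cap U$. Suppose that $\gamma(K\triangle(A+W))\le\beta$ for some cylinder $A+W$, where $0<17\sqrt k\,\beta\le\gamma(K)$. Then $\gamma(K\triangle(H+W))\le33\sqrt k\,\beta$.

*Proof:* We may take $A=\{q>1/2\}$, which is convex by Lemma 4.1. Let $B=\{q>1/4\}$ and $\alpha=\gamma(A)$. The hypothesis gives
$$\gamma(B)\le\alpha+4\beta,\qquad\alpha\ge\gamma(K)-\beta\ge16\sqrt k\,\beta .$$
If $v\in A$, then $K_v$ meets $-K_v$, so $0\in K_v$ by convexity. Thus $A\subseteq H$, and it remains to bound $\gamma(H)$.

Let $\lambda=1/(4\sqrt k)$, $v\in A$ and $y\in H$. By convexity, the fiber over $(1-\lambda)v+\lambda y$ contains $(1-\lambda)K_v$. Membership in $K_v$ depends on at most $k$ orthonormal coordinates. Lemma 4.4 in those coordinates, with $a(x)=-\lambda x$, gives
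$$\gamma((1-\lambda)K_v)\ge\gamma(K_v)-1/4>1/4.$$
Hence $(1-\lambda)A+\lambda H\subseteq B$. By Lemma 4.1, $\alpha^{1-\lambda}\gamma(H)^\lambda\le\alpha+4\beta$, so
$$\gamma(H)\le\alpha\exp(16\sqrt k\,\beta/\alpha)\le\alpha+32\sqrt k\,\beta .$$
The last step uses $e^x\le1+2x$ on $[0,1]$. ∎

### C. PCA finds a good subspace

*Proof (of Theorem 1.3):* The algorithm commutes with invertible affine maps, so we may assume $F=\gamma$. Let $p=\gamma(K)$. By a Chernoff bound, except with probability $\delta/2$, the algorithm stops at Step 0 if $p<\epsilon/2$ and does not stop there if $p>\epsilon$. Stopping gives error $p$. It therefore suffices to show that Steps 1–3 succeed with probability $1-\delta/2$ when $p\ge\epsilon/2$.

For a small absolute constant $c$, set
$$\tau=\frac{\epsilon}{200\sqrt k},\qquad \eta=\frac{c\,\epsilon^3}{k^3\sqrt p}\le\frac{c\,\epsilon}{k^3}.$$
Take $C$ large in terms of $c$. Except with probability $\delta/4$, there are at least $pm/2$ positive examples. Given the labels, these are independent copies of $X$; let $\hat\Sigma_+$ be their covariance before normalization. Apply Lemma 4.5 to the whole sample and to the positive examples. With overall probability at least $1-\delta/2$,
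$$|\hat\mu|\le\eta,\qquad\|\hat\Sigma-I\|\le\eta,\qquad\|\hat\Sigma_+-(I-D)\|\le\eta .$$
Fix such a sample. Let $M=\hat\Sigma^{-1/2}$, so that $\|M-I\|=O(\eta)$, and take
$$W=M^{-1}(\ker P),\qquad U=W^\perp=M(\mathrm{im}\,P).$$

*Little variance is lost along $W$.* Step 3 diagonalizes $M\hat\Sigma_+M$, which is within $O(\eta)$ of $I-D$. Since $D$ has rank at most $k$, all but the $k$ smallest eigenvalues of this matrix are at least $1-O(\eta)$. So $z^TDz=O(\eta)$ for every unit vector $z\in\ker P$. The same holds in $W$, because $\|M-I\|=O(\eta)$ and $\|D\|\le1$. Using the rank bound again, $\Delta=O(k\eta)$. For small $c$ this gives
$$p\Delta=O(c\,\epsilon^3/k^2)\le\tau^3/(400\sqrt k).$$
By Lemma 4.7, $K$ is within measure $4\tau$ of a cylinder.

*The map $\pi_V$ differs from $x\mapsto x_U$ by a small shear.* Let $R=M^{-1}(P-I)M$. This matrix has range $W$ and norm at most $2$. It annihilates $\hat\Sigma U=M^{-1}(\mathrm{im}\,P)$. Since $\pi_V(x)=\pi_V(x_U)$,
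$$a(x):=\pi_V(x)-x_U=R(x_U-\hat\mu)=R\big((I-\hat\Sigma)x_U-\hat\mu\big).$$
Hence $(\mathbb{E}|a(G)|^2)^{1/2}\le4\sqrt k\,\eta\le\tau$ for $G\sim\gamma$. The affine bijection $\sigma(x)=x+a(x)$ translates each flat $v+W$ within itself, so it preserves every cylinder. By Lemma 4.4, it changes the measure of any set by at most $\tau$.

It follows that the $k$-concept $K'=\sigma^{-1}(K)$ is within $5\tau$ of a cylinder, and that $\gamma(K')\ge p-\tau\ge85\sqrt k\,\tau$. By Lemma 4.8 with $\beta=5\tau$, it is within $165\sqrt k\,\tau$ of the cylinder
$$Y=(K'\cap U)+W=\{x:\sigma(x_U)\in K\}=\{x:\pi_V(x)\in K\}.$$
This is exactly the set accepted by the hypothesis. Applying $\sigma$, we conclude that
$$\gamma(K\triangle Y)\le165\sqrt k\,\tau+\tau<\epsilon .\qquad∎$$

### D. Proof of Theorems 1.1 and 1.2

Apply Theorem 1.3 with error $\epsilon/4$. If the algorithm stops at Step 0, we are done. Otherwise map each fresh example $x$ to $y=(v_i\cdot T(x))_{i\le k}$, at a cost of $O(nk)$ per example. The vector $y$ is Gaussian. Up to error $\epsilon/4$, its label agrees with a convex set $H\subseteq\mathbb{R}^k$, which is an intersection of $k$ halfspaces if $K$ is. Theorem 4.6 now gives Theorem 1.1 and the first bound of Theorem 1.2.

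For the second bound a histogram suffices. The mean and covariance of $y$ are within $O(\eta)$ of $0$ and $I$. By Lemma 4.4, its law is therefore within $\epsilon/8$ of $\gamma$. Cut the cube $[-r,r]^k$, where $r=\sqrt{8k/\epsilon}$, into $(k/\epsilon)^{O(k)}$ cells of diameter at most $\epsilon/(32k^{1/4})$. By Markov's inequality and Lemma 4.3, the cells contained in $H$ cover all of $H$ except a set of $\gamma$-measure at most $\epsilon/4$. So some union of cells has error at most $5\epsilon/8$.

A majority vote in each cell minimizes empirical error over unions of cells. By Hoeffding's inequality and a union bound over this finite class, $(k/\epsilon)^{O(k)}$ examples bring its error below $\epsilon$. ∎

## V. Discussion

The only geometric results we have quoted without proof are those of Prékopa and Ball, and the second affects only the power of $k$. The Gaussian surface area of a convex set in $\mathbb{R}^k$ is $O(k)$ for an elementary reason: almost every axis-parallel line meets its boundary at most twice. With that bound in place of Lemma 4.3, the same proof gives $O(nk^9/\epsilon^6)$ examples.

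Two questions remain. The first is to find the best exponents of $k$ and $1/\epsilon$ in Theorem 1.3. The second is whether Lemma 4.7 has a version with no dependence on $k$. For symmetric $K$ and one-dimensional $W$, this is Conjecture 2 of De, Nadimpalli and Servedio [DNS22].

## References

[Bal93] K. Ball, *The reverse isoperimetric problem for Gaussian measure*, Discrete Comput. Geom. **10** (1993), 411–420.

[Ben03] V. Bentkus, *On the dependence of the Berry–Esseen bound on dimension*, J. Statist. Plann. Inference **113** (2003), 385–402.

[BK97] A. Blum and R. Kannan, *Learning an intersection of a constant number of halfspaces over a uniform distribution*, J. Comput. Syst. Sci. **54** (1997), 371–380.

[BL76] H. J. Brascamp and E. H. Lieb, *On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation*, J. Funct. Anal. **22** (1976), 366–389.

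[CF20] T. A. Courtade and M. Fathi, *Stability of the Bakry–Émery theorem on $\mathbb{R}^n$*, J. Funct. Anal. **279** (2020); arXiv:1807.09845.

[CK12] D. Cordero-Erausquelin and B. Klartag, *Interpolations, convexity and geometric inequalities*, Lecture Notes in Math. **2050**, Springer, 2012.

[DF17] G. De Philippis and A. Figalli, *Rigidity and stability of Caffarelli's log-concave perturbation theorem*, Nonlinear Anal. **154** (2017); arXiv:1605.09702.

[DIKZ25] I. Diakonikolas, G. Iakovidis, D. M. Kane and N. Zarifis, *Robust learning of multi-index models via iterative subspace approximation*, arXiv:2502.09525, 2025.

[DKS18] I. Diakonikolas, D. M. Kane and A. Stewart, *Learning geometric concepts with nasty noise*, STOC, 2018.

[DNS22] A. De, S. Nadimpalli and R. A. Servedio, *Convex influences*, ITCS, 2022; we cite the 2026 version, arXiv:2109.03107.

[HKZ12] D. Hsu, S. M. Kakade and T. Zhang, *A tail inequality for quadratic forms of subgaussian random vectors*, Electron. Commun. Probab. **17** (2012).

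[KOS08] A. R. Klivans, R. O'Donnell and R. A. Servedio, *Learning geometric concepts via Gaussian surface area*, FOCS, 2008, pp. 541–550.

[KSV24] A. R. Klivans, K. Stavropoulos and A. Vasilyan, *Learning intersections of halfspaces with distribution shift: improved algorithms and SQ lower bounds*, COLT, 2024; arXiv:2404.02364.

[Pis86] G. Pisier, *Probabilistic methods in the geometry of Banach spaces*, Lecture Notes in Math. **1206**, Springer, 1986.

[Pré73] A. Prékopa, *On logarithmic concave measures and functions*, Acta Sci. Math. (Szeged) **34** (1973), 335–343.

[Vem10a] S. S. Vempala, *Learning convex concepts from Gaussian distributions with PCA*, FOCS, 2010.

[Vem10b] S. S. Vempala, *A random-sampling-based algorithm for learning intersections of halfspaces*, J. ACM **57** (2010).

[Wai19] M. J. Wainwright, *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*, Cambridge University Press, 2019.
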